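\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ind}[1]{1\{#1\}}

\begin{document}

\title{State Estimation Over Fading Multi-Access Channels Without Channel State Information: The Optimal Scaling Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stable scalar Gauss--Markov state is observed in Gaussian noise by $M$ identical sensors and must be estimated in real time by a fusion center with $L$ antennas. At each time step the sensors share one use of an i.i.d.\ Rician fading channel whose realization no terminal knows. We determine the performance of the best nonlinear scheme. For every Rice factor $K\ge0$ and total signal-to-noise ratio $\Gamma\ge1$, the least excess of the prediction error covariance over the process noise variance is within constant factors of
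$$\frac1M+\frac{1}{L\left[KM+\ln(1+\min\{M/L,\Gamma\})\right]}.$$
The lower bound allows memory and feedback, and the upper bound needs neither. Under Rayleigh fading with fixed $L$, no amount of power gives a rate better than $1/\ln M$. When $L$, $M/L$ and $\Gamma$ all tend to infinity, we also find the exact leading constant for Rayleigh and sufficiently weak Rician fading. The network is then worth $2L\min\{\ln(M/L),\rho^{-1}\ln\Gamma\}$ perfectly received sensors, where $\rho\in(0,1)$ is explicit and is smaller with feedback than for memoryless sensors.
\end{abstract}

\begin{IEEEkeywords}
Distributed estimation, Fisher information, noncoherent fading, scaling laws, sensor networks
\end{IEEEkeywords}

\section{Introduction}
When many sensors transmit at once, a wireless channel adds their signals. If the signals arrive in phase, the addition averages out the measurement noise, and uncoded transmission from $M$ sensors gives a distortion of order $1/M$ \cite{GV}. Leong, Dey and Evans \cite{LDE} established this law for state estimation of a stable scalar linear system, even with bounded total power. They also treated fading without channel state information (CSI), by deriving the best linear estimator for amplify and forward transmission. That estimator depends on the mean of the fading, and it learns nothing when the mean is zero.

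This leads to a question. How much of the failure is due to the linear scheme, and how much to the channel? Sensors could use nonlinear maps, remember their measurements or receive feedback, and the fusion center could have several antennas, an extension also raised in \cite{LDE}. We ask for the least error covariance when all of these are permitted.

Several works give schemes for zero-mean channels. The difficulty that such channels cause for type based estimation is described in \cite{MT}, and random access is used to reduce it in \cite{ATS}. The closest achievability result is that of Liu, El Gamal and Sayeed \cite{LES}, whose scheme for i.i.d.\ processes attains a $1/\log M$ scaling, as reported in \cite{LDE}. Received energy is used for detection in \cite{LED,JCSL}, and for computing functions in e.g.\ \cite{GS,DCL}. Fisher information bounds for a class of on-off computation schemes are given in \cite{AA}. Detection with several antennas and CSI at the receiver is studied in \cite{BSTS}.

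We are not aware of a converse, valid for all sensor maps, that matches any of these schemes, and the general tools do not supply one. The capacity of a noncoherent channel with a fixed number of antennas grows like $\ln\ln\Gamma$ in the signal-to-noise ratio (SNR) $\Gamma$ \cite{LM}. For Rayleigh fading, a cut-set argument therefore gives a bound of order only $(\ln\Gamma)^{-2}$. The multi-access bound of \cite[Thm.~4]{LBO} has order $1/M$ divided by the sum capacity.

\emph{Summary of Contributions}: All results concern stable scalar systems, Gaussian noises, i.i.d.\ Rician or Rayleigh fading, one channel use per time step, and estimation without delay.
\begin{itemize}
\item We find the optimal excess error covariance up to constant factors, simultaneously in the number of sensors, the number of antennas, the Rice factor and the total SNR $\Gamma\ge1$ (Theorem~\ref{thm1}). For Rayleigh fading with a fixed number of antennas, $1/\ln M$ is the best possible rate, and bounded total power leaves an error floor.
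\item When $L$, $M/L$ and $\Gamma$ grow, we find the exact leading constant under Rayleigh fading (Theorem~\ref{thm2}). It is attained by letting the sensors with unusually large measurements supply almost all of the received energy.
\item In the same regime we find the exponent of the total power beyond which more power stops helping, the exact gain from feedback, and a range of Rice factors in which the line of sight gives no first-order gain.
\end{itemize}

The converse reveals the strongest transmitters to the fusion center and shows that the fading of their signals masks the others. It uses the van Trees inequality \cite{GL}, the product structure familiar from estimation under communication constraints \cite{BHO}, and the resampling of one coordinate from Stein's method \cite{Stein}. The schemes combine energy modulation \cite{GS} with the idea of censoring \cite{RWB}. Extreme Gaussian samples are exploited in a different estimation problem in \cite{HS}.

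Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results. Sections~\ref{sec:lower} and~\ref{sec:upper} derive the lower and upper bounds from six lemmas, which are proved in the Appendix.

\section{Models and preliminaries}
\label{sec:model}
\subsection{System and channel}
The state and the measurements are
$$x_{k+1}=ax_k+w_k,\qquad y_{i,k}=cx_k+v_{i,k},\quad i=1,\dots,M,$$
where $0<|a|<1$, $c\ne0$, and the noises are independent zero-mean Gaussians with positive variances $\sigma_w^2$ and $\sigma_v^2$. The state is stationary, with variance $\sigma_x^2=\sigma_w^2/(1-a^2)$. Sensor $i$ transmits $u_{i,k}\in\mathbb C$, and the fusion center receives
$$\z_k=\sum_{i=1}^M\mathbf h_{i,k}u_{i,k}+\mathbf n_k\in\mathbb C^L.$$
The entries of the $\mathbf h_{i,k}$ are $\mathcal{CN}(\mu,\sigma_h^2)$ and those of the $\mathbf n_k$ are $\mathcal{CN}(0,2\sigma_n^2)$. They are independent over sensors, antennas and time, and only their statistics are known. The Rice factor is $K=|\mu|^2/\sigma_h^2$, so $K=0$ is Rayleigh fading.

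\subsection{Schemes and transmit powers}
Let $\omega$ be a random seed for the sensors, independent of everything else. We consider two classes of schemes.
\begin{itemize}
\item In a \emph{memoryless} scheme, $u_{i,k}$ is a function of $y_{i,k}$ and $\omega$.
\item In a \emph{causal} scheme, $u_{i,k}$ may also depend on $\z_0,\dots,\z_{k-1}$ and on the measurements of all sensors before time $k$.
\end{itemize}
The functions are measurable and may depend on $i$ and $k$. The power constraint and the total SNR are
$$\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\sum_{i=1}^M\E|u_{i,k}|^2\le\gamma_{total},\qquad \Gamma=\frac{\sigma_h^2\gamma_{total}}{2\sigma_n^2}.$$

\subsection{Error covariance}
As in \cite{LDE}, performance is measured by the one-step prediction error. Put
$$D_k=\E\,\Var(x_k\mid\z_0,\dots,\z_k),\qquad P_{k+1}=\E\,\Var(x_{k+1}\mid\z_0,\dots,\z_k)=\sigma_w^2+a^2D_k.$$
For either class, let $P^*$ be the infimum of $\limsup_T T^{-1}\sum_{k=1}^TP_{k+1}$ under the power constraint. Set $\sigma^2=\sigma_x^2$ for the memoryless class and $\sigma^2=\sigma_w^2$ for the causal class, and define
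\begin{equation}\label{ell}
\rho=\frac{c^2\sigma^2}{c^2\sigma^2+\sigma_v^2},\qquad
\ell=\min\left\{\ln\Big(1+\frac ML\Big),\ \frac{\ln(1+\Gamma)}{\rho}\right\}.
\end{equation}

\subsection{Normalization}
From Section~\ref{sec:lower} onwards we rescale so that $c=\sigma_v^2=\sigma_h^2=2\sigma_n^2=1$ and $\mu=\sqrt K$. Errors in the original units are recovered by multiplying by $\sigma_v^2/c^2$. The power budget becomes $\Gamma$, and given the inputs,
\begin{equation}\label{chan}
\z\sim\mathcal{CN}\big(\sqrt K\,U\mathbf 1,\ V\mathbf I_L\big),\qquad U=\sum_iu_i,\qquad V=1+\sum_i|u_i|^2.
\end{equation}
The letter $C$ denotes positive constants that depend only on $a,c,\sigma_w^2,\sigma_v^2$. We write $\varphi$ and $Q$ for the standard normal density and tail, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

\section{Asymptotic behaviour}
\label{sec:main}
\subsection{The scaling law}
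\begin{theorem}\label{thm1}
For either class of schemes, and for all $M,L\ge1$, $K\ge0$ and $\Gamma\ge1$,
$$\frac1C\left[\frac1M+\frac1{L(\ell+KM)}\right]\le P^*-\sigma_w^2\le C\left[\frac1M+\frac1{L(\ell+KM)}\right].$$
\end{theorem}

Since $\ell$ is within a factor $1/\rho$ of $\ln(1+\min\{M/L,\Gamma\})$, this is the law stated in the abstract.

\subsection{The leading constant}
\begin{theorem}\label{thm2}
Fix $a,c,\sigma_w^2,\sigma_v^2$ and either class of schemes. Let $(M,L,K,\Gamma)$ vary so that $L\to\infty$, $\ell\to\infty$ and $KL\to0$. Then
$$\frac{1-o(1)}{2L\max\{\ell,KM\}}\le\frac{c^2}{a^2\sigma_v^2}\,(P^*-\sigma_w^2)\le\frac{1+o(1)}{2L\max\{\ell,(1-\rho)KM\}}.$$
In particular, if $L$, $M/L$ and $\Gamma$ tend to infinity and $0\le K\le\ell/M$, then
\begin{equation}\label{sharp}
P^*=\sigma_w^2+(1+o(1))\,\frac{a^2\sigma_v^2}{2c^2L}\max\left\{\frac1{\ln(M/L)},\ \frac{\rho}{\ln\Gamma}\right\}.
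\end{equation}
\end{theorem}

The second statement follows from the first because $KL\le(L/M)\ln(1+M/L)\to0$. With perfect access to $M$ measurements, the excess error is asymptotic to $a^2\sigma_v^2/(c^2M)$ \cite{LDE}. Thus (\ref{sharp}) replaces $M$ by $2L\ell$.

The formula has a simple informal explanation. The fusion center can measure $\ln V$ with variance about $1/L$. If only sensors with normalized measurements above a high threshold $t$ transmit, then $\ln V$ has slope about $t$ as a function of the state, and the error is about $1/(Lt^2)$. Two effects limit $t$. First, more than $L$ sensors must be active, so $t^2\le2\ln(M/L)$. Second, the average power exceeds the power at a typical state by a factor of about $e^{\rho t^2/2}$, so $\rho t^2\le2\ln\Gamma$.

\subsection{General parameters}
Suppose that the measurement SNRs $c_i^2/\sigma_i^2$ differ between sensors, and that $\mathbf h_{i,k}$ is multiplied by a known path gain $d_i$. Assume that $c_i^2/\sigma_i^2$ and $|d_i|$ lie between fixed positive bounds. A sensor can imitate a worse one by adding noise drawn from $\omega$, and it can invert $d_i$ at a bounded cost in power. Hence $P^*$ lies between its values for the worst and the best symmetric networks. Theorem~\ref{thm1} therefore still holds, with $\ell$ and $\Gamma\ge1$ computed for the worst network and with $C$ depending also on the bounds.

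\subsection{Remarks}
1) Let $K=0$ and fix $L$. With a fixed power per sensor, the excess error has order $1/\ln M$, and no larger power improves this order. With a fixed total power it stays bounded away from zero. In the coherent multi-access scheme of \cite{LDE}, both cases give $1/M$.

2) For $\Gamma\ge1$, the $1/M$ law holds if and only if $KL+L/M$ is bounded away from zero. Under Rayleigh fading, the number of antennas must thus be at least proportional to the number of sensors.

3) In the regime of (\ref{sharp}), a total SNR of $(M/L)^\rho$ is as good to first order as any larger one, and no smaller exponent suffices. Once $\Gamma$ reaches this level for the memoryless class, memory and feedback give no first-order gain. When both classes are limited by power, they reduce the excess error by the factor
$$\frac{c^2\sigma_w^2+\sigma_v^2}{c^2\sigma_w^2+(1-a^2)\sigma_v^2}.$$
Broadcasting the fusion center's prediction is enough to obtain this gain.

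4) In Theorem~\ref{thm2}, the line of sight gives no first-order gain while $KM\le\ell$. It gives a strict gain once $KM/\ell$ exceeds $1/(1-\rho)$ by a fixed amount. For $KM\ge\ell$, amplify and forward with a linear estimator is asymptotically within a factor $1/(1-\rho)$ of optimal, by (\ref{af}) below.

\section{Lower bounds}
\label{sec:lower}
\subsection{Reduction to one time step}
A \emph{single-step model} consists of independent variables $\Theta$, $\xi\sim N(0,\sigma^2)$ and $v_1,\dots,v_M\sim N(0,1)$, with $\Theta$ arbitrary, together with inputs $u_i=f_i(\xi+v_i,\Theta)$. The energies $g_i=|u_i|^2$ must satisfy $\E\sum_ig_i\le2\Gamma$, and $\z$ is drawn from (\ref{chan}). Put
$$S=\sum_iv_i,\qquad J=\E\big(\E[S\mid\z,\xi,\Theta]\big)^2.$$
This is the average Fisher information about $\xi$ in $\z$. Let $J^*$ be its supremum over single-step models. Clearly $J^*\le M$.

\begin{lemma}\label{lem:vt}
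For either class, $P^*-\sigma_w^2\ge a^2/(\sigma_w^{-2}+J^*)$.
\end{lemma}

Fix a single-step model and an integer $N\ge1$. The next lemma limits how much of the energy can come from sensors with extreme noise values.

\begin{lemma}\label{lem:wt}
Let $p_1,\dots,p_M$ be random variables with $0\le p_i\le\min\{1/N,g_i\}$ and $\E[\sum_ip_i\mid\xi]\le1$. Then
$$\E\sum_ip_i(v_i^2-2\ell)^+\le\Delta,\qquad\text{where }\Delta=C(1+L/N)(1+\sqrt\ell).$$
\end{lemma}

\subsection{Loud and quiet sensors}
Rank the sensors by energy, breaking ties by index. Call a sensor \emph{loud} if it is among the $N$ strongest and $g_i>1/N$, and \emph{quiet} otherwise. Let $\cG$ be generated by $\xi$, $\Theta$, the set of loud sensors and their noises $v_i$. Put
$$V_0=1+\sum_{i\text{ loud}}g_i,\qquad \bar v_i=\E[v_i\mid\cG],\qquad b_i=v_i-\bar v_i,\qquad B=\sum_ib_i.$$
Thus $b_i=0$ for loud sensors. By Jensen's inequality and orthogonality,
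\begin{equation}\label{split}
J\le\E\big(\E[S\mid\z,\cG]\big)^2=\E\big(\E[S\mid\cG]\big)^2+\E\big(\E[B\mid\z,\cG]\big)^2.
\end{equation}

\begin{lemma}\label{lem:loud}
Given $\cG$, the noises of the quiet sensors are independent, and their energies are at most $V_0/N$. Moreover,
\begin{equation}\label{bias}
\E\sum_{i\text{ quiet}}\bar v_i^2\le N,\qquad \E\Big(\sum_i\Var(v_i\mid\cG)-M\Big)^+\le N,
\end{equation}
and $\E(\E[S\mid\cG])^2\le N(2\ell+\Delta+1)$.
\end{lemma}

For the second term of (\ref{split}), let $\bar V=\E[V\mid\cG]$ and define
$$p_i=\frac{g_i\ind{i\text{ quiet}}}{\bar V},\qquad X=\sum_i\E\big[|b_i|\sqrt{p_i}\mid\cG\big],\qquad Y=\sum_i\E\big[|b_i|\,p_i\mid\cG\big].$$
Since $\bar V\ge V_0\ge1$ and $\sum_i\E[p_i\mid\cG]\le1$, these weights satisfy the hypotheses of Lemma~\ref{lem:wt}.

\begin{lemma}\label{lem:quiet}
If $r=(2KL/N+L/N^2)^{1/2}\le1/8$, then
$$\E\big(\E[B\mid\z,\cG]\big)^2\le(1+Cr)^2(1+1/N)^3\,L\,\E[2KX^2+Y^2].$$
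\end{lemma}

The Cauchy--Schwarz inequality gives $X^2\le\sum_i\Var(v_i\mid\cG)$ and $Y^2\le\sum_i\E[p_ib_i^2\mid\cG]$. Also $\E\sum_ip_i\bar v_i^2\le1$ by (\ref{bias}). Hence, using Minkowski's inequality for $Y$,
\begin{equation}\label{XY}
\E X^2\le M,\qquad \|Y\|_2\le1+\Big(\E\sum_ip_iv_i^2\Big)^{1/2}\le1+(2\ell+\Delta)^{1/2}.
\end{equation}

\subsection{The lower bound in Theorem~\ref{thm1}}
If $KL\le1$, take $N=200L$, so that $r^2\le3/N<1/64$. Then (\ref{split}), (\ref{XY}) and Lemmas~\ref{lem:loud} and~\ref{lem:quiet} give
$$J^*\le CL(1+\ell+KM).$$
If $KL>1$, the same bound follows from $J^*\le M$.

When $M\ge L$ we have $\ell\ge\ln2$, so $J^*\le\min\{M,CL(\ell+KM)\}$, and Lemma~\ref{lem:vt} gives the claim. When $M<L$ we have $L\ell=L\ln(1+M/L)\ge M\ln2$, and the bound $J^*\le M$ suffices.

\subsection{The lower bound in Theorem~\ref{thm2}}
Fix $\varepsilon>0$ and take $N=\lceil\varepsilon L\rceil$. Then $r\to0$, $N=o(M)$ and $\Delta=o(\ell)$. All estimates below are uniform over single-step models. By Lemma~\ref{lem:loud}, the first term of (\ref{split}) is at most $(2\varepsilon+o(1))L\ell$.

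For the second term, we show that $X$ and $Y$ compete for the same energy. Let
$$q=\sum_i\E\big[p_i\ind{|v_i|\le\ell^{1/4}}\mid\cG\big]\in[0,1],\qquad \bar q=\E q.$$
Lemma~\ref{lem:wt} gives $\E\sum_ip_iv_i^2\le\sqrt\ell+2\ell(1-\bar q)+\Delta$. By (\ref{XY}),
$$\E Y^2\le2\ell(1-\bar q)+o(\ell).$$
Split $X=X_1+X_2$ according to whether $|v_i|\le\ell^{1/4}$ or not. By Cauchy--Schwarz and (\ref{bias}),
\begin{align*}
\E X_1^2&\le\E\Big[q\sum_i\Var(v_i\mid\cG)\Big]\le M\bar q+N,\\
\E X_2^2&\le\E\sum_ib_i^2\ind{|v_i|>\ell^{1/4}}\le2M\,\E\big[v_1^2\ind{|v_1|>\ell^{1/4}}\big]+2N=o(M).
\end{align*}
Thus $\E X^2\le M\bar q+o(M)$, and so $\E[2KX^2+Y^2]\le(2+o(1))\max\{KM,\ell\}$. It follows that
$$J^*\le(2+2\varepsilon+o(1))\,L\max\{KM,\ell\}.$$
Apply Lemma~\ref{lem:vt} and let $\varepsilon\to0$.

\section{Transmission schemes}
\label{sec:upper}
In each scheme below, sensor $i$ applies a map to $\xi_k+v_{i,k}$. The memoryless version has $\xi_k=x_k$. In the feedback version the sensors subtract the fusion center's prediction, so that $\xi_k=x_k-\E[x_k\mid\z_0,\dots,\z_{k-1}]$. In both versions $D_k=\E\,\Var(\xi_k\mid\z_0,\dots,\z_k)$. Whatever maps are used, the Cauchy--Schwarz and Jensen inequalities give
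\begin{equation}\label{subg}
\E e^{\lambda\xi_k}\le e^{2\lambda^2\sigma_x^2}\quad(\lambda\in\mathbb R),\qquad\text{and hence}\qquad\Prb(|\xi_k|>s)\le2e^{-s^2/(8\sigma_x^2)}.
\end{equation}

\subsection{Amplify and forward}
For $K>0$ we can use linear transmission as in \cite{LDE}. Let $u_{i,k}=\alpha_k(\xi_k+v_{i,k})$ with $\alpha_k^2=\Gamma/(M(1+\E\xi_k^2))$. Estimate $\xi_k$ by $\Re[\mathbf 1^T\z_k]/(\sqrt KLM\alpha_k)$. Since $\E V=1+\Gamma$, (\ref{chan}) gives
\begin{equation}\label{af}
D_k\le\frac1M+\frac{(1+\E\xi_k^2)(1+1/\Gamma)}{2KLM}.
\end{equation}

\subsection{Energy modulation}
For a positive function $g$, let $u_{i,k}=\pm\sqrt{g(\xi_k+v_{i,k})}$, with independent fair signs drawn from $\omega$.

\begin{lemma}\label{lem:exp}
If $KL\le1$, the memoryless scheme with $g(y)=M^{-1}e^{y-(1+\sigma_x^2)/2}$ has sum power $1$ and satisfies $D_k\le C(1/M+1/L)$.
\end{lemma}

To gain the factor $\ell$ we add a threshold. Fix $\delta\in(0,1/2]$ and put
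\begin{equation}\label{thr}
t^2=\frac{2\ell}{1+10\delta/\rho},\qquad \eta=Q((1+2\delta)t),\qquad
g(y)=\frac{e^{\delta t^2}}{M}\,e^{\beta y-\beta^2/2}\Big(1+\frac{\ind{y>t}}{\eta}\Big).
\end{equation}
The threshold term supplies the accuracy at typical states. The factor $e^{\beta y}$ keeps the received energy informative at atypical ones.

\begin{lemma}\label{lem:thr}
Let the parameters vary so that $KL\le1$ and $\ell\to\infty$. Use (\ref{thr}) in either of the following forms:
\begin{itemize}
\item[(i)] memoryless, with $\sigma^2=\sigma_x^2$, $\beta=1$ and $L$ arbitrary;
\item[(ii)] with feedback, $\sigma^2=\sigma_w^2$, $\beta=1+t/\sqrt L$ and $L\to\infty$.
\end{itemize}
Then eventually the expected sum power is at most $\Gamma$ at every $k\ge1$, and uniformly in $k$,
$$D_k\le\frac{1+CL^{-1/2}+o(1)}{(1-\delta)^2Lt^2}.$$
\end{lemma}

\subsection{The upper bounds in Theorems~\ref{thm1} and~\ref{thm2}}
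For Theorem~\ref{thm1} it suffices to treat memoryless schemes, because the two values of $\ell$ are within a constant factor of each other. If $KL>1$, then (\ref{af}) gives $D_k\le C/M$.

Suppose $KL\le1$. Lemma~\ref{lem:thr}(i) with $\delta=1/2$ holds along every sequence of parameters. Hence there is a constant $\ell_0$ such that, whenever $\ell\ge\ell_0$, the scheme is feasible and $D_k\le C/(L\ell)$. For $\ell<\ell_0$, Lemma~\ref{lem:exp} gives $D_k\le C(1/M+\ell_0/(L\ell))$. Choosing the better of energy modulation and (\ref{af}) completes the proof of Theorem~\ref{thm1}.

For Theorem~\ref{thm2}, Lemma~\ref{lem:thr} with $\delta$ arbitrarily small gives $P^*-\sigma_w^2\le(1+o(1))a^2/(2L\ell)$ in each class. If $(1-\rho)KM>\ell$, use (\ref{af}) instead. Here $\Gamma\to\infty$, $KLM\to\infty$ and $1/M=o(1/(KLM))$. Since $\E\xi_k^2\le\sigma_x^2$, we have $D_k\to0$ uniformly in $k$. In the feedback version this gives $\E\xi_k^2=P_k=\sigma_w^2+o(1)$ for $k\ge1$. In both classes, therefore, $1+\E\xi_k^2\to1+\sigma^2=1/(1-\rho)$, and (\ref{af}) is the required bound.

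\section{Conclusion}
We have found the order of the optimal excess error covariance for real-time estimation of a stable scalar system over an i.i.d.\ Rician multi-access channel without CSI. With many antennas, many more sensors, high total SNR and a weak or absent line of sight, we have also found its leading constant. The constant for fixed $L$ is not determined here, and for $KM>\ell$ the bounds of Theorem~\ref{thm2} differ by a factor of up to $1/(1-\rho)$. The converse uses both the absence of delay and the independence of the fading over time, so it does not cover block coding or slowly varying channels.

\appendix
\subsection{Proof of Lemma~\ref{lem:vt}}
Let $k\ge1$, and let $\mathcal F_k$ be generated by $\omega$ and all states, measurements and channel outputs before time $k$. Put $S_k=\sum_iv_{i,k}$ and $J_k=\E(\E[S_k\mid\z_k,x_k,\mathcal F_k])^2$.

The Gaussian variable $H=w_{k-1}/\sigma_w^2-S_k$ is uncorrelated with every $w_{k-1}+v_{i,k}$. It is therefore independent of $(\mathcal F_k,y_{1,k},\dots,y_{M,k},\z_k)$. Hence the filtering error $e_k=x_k-\E[x_k\mid\z_0,\dots,\z_k]$ satisfies
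$$1=\E[x_kH]=\E[e_kH]=\E\Big[e_k\big(w_{k-1}/\sigma_w^2-\E[S_k\mid\z_k,x_k,\mathcal F_k]\big)\Big].$$
The two terms in the inner bracket are orthogonal, because $\E[w_{k-1}S_k]=0$. Cauchy--Schwarz now gives the van Trees inequality $D_k\ge(\sigma_w^{-2}+J_k)^{-1}$.

For a causal scheme, $J_k$ has the form of $J$ with $\xi=w_{k-1}$ and with $\Theta$ the variables generating $\mathcal F_k$. For a memoryless scheme, take $\xi=x_k$ and $\Theta=\omega$. This is valid because, given $(x_k,\omega)$, the current noises and output are independent of $\mathcal F_k$.

Finally, adjoin to $\Theta$ an independent uniform time in $\{1,\dots,T\}$. For large $T$ the average power is at most $2\Gamma$, so $T^{-1}\sum_{k=1}^TJ_k\le J^*$. Jensen's inequality completes the proof.

\subsection{Proof of Lemma~\ref{lem:wt}}
Suppose first that $\ell=\ln(1+M/L)$. Since $\Prb(v_i^2>s)\le e^{-s/2}$, we have $\E(v_i^2-2\ell)^+\le2e^{-\ell}\le2L/M$. Using $p_i\le1/N$, the sum is at most $2L/N$.

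Otherwise $e^{\rho\ell}=1+\Gamma$. Let $\varphi_\sigma$ be the $N(0,1+\sigma^2)$ density. The measure $\nu(dy)=\sum_i\E|f_i(y,\Theta)|^2\varphi_\sigma(y)\,dy$ has mass at most $2\Gamma$. Completing the square gives
$$\frac{\varphi(v)}{\varphi_\sigma(\xi+v)}=\sqrt{1+\sigma^2}\,\exp\Big(-\frac\rho2\Big(v-\frac{\xi}{\sigma^2}\Big)^2+\frac{\xi^2}{2\sigma^2}\Big).$$
Put $\tau=\sqrt{2\ell}+|\xi|/\sigma^2+|\xi|/(\sigma\sqrt\rho)$. If $|v|=\tau+s$ with $s\ge0$, then $(v-\xi/\sigma^2)^2\ge2\ell+\xi^2/(\rho\sigma^2)+s^2$. The density ratio is then at most $Ce^{-\rho s^2/2}/(1+\Gamma)$. Consequently
\begin{align*}
\E\Big[\sum_ig_i(v_i^2-\tau^2)^+\Bigm|\xi\Big]&=\int\big((y-\xi)^2-\tau^2\big)^+\frac{\varphi(y-\xi)}{\varphi_\sigma(y)}\,\nu(dy)\\
&\le C\sup_{s\ge0}(2\tau s+s^2)e^{-\rho s^2/2}\le C(1+\tau).
\end{align*}
Now use $p_i(v_i^2-2\ell)^+\le g_i(v_i^2-\tau^2)^+ +p_i(\tau^2-2\ell)$. The expectation of the sum is at most $C\,\E(1+\tau)+\E(\tau^2-2\ell)\le C(1+\sqrt\ell)$.

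\subsection{Proof of Lemma~\ref{lem:loud}}
Given $\xi$, $\Theta$ and $(v_j)_{j\ne i}$, let $A_i$ be the set of values of $v_i$ for which sensor $i$ is quiet. On the event that $i$ is quiet, $A_i$ is determined by $\cG$:
\begin{itemize}
\item if fewer than $N$ sensors are loud, it is the set where $g_i\le1/N$;
\item if $N$ sensors are loud, it is the set where $i$ ranks below all of them.
\end{itemize}
In both cases $g_i\le V_0/N$ on $A_i$. A given set of sensors, with given noises and energies above $1/N$, is the loud set exactly when every other $v_i$ lies in the corresponding set just described. This is a product event. Given $\cG$, the quiet $v_i$ are therefore independent standard normals conditioned on the $A_i$.

Let $\pi_i=1-\int_{A_i}\varphi$. Then $\E\sum_i\pi_i$ is the expected number of loud sensors, which is at most $N$. Cauchy--Schwarz for the covariance of a standard normal with an indicator gives $(\int_{A_i}v\varphi(v)\,dv)^2\le\pi_i(1-\pi_i)$. Also $\int_{A_i}v^2\varphi(v)\,dv\le1$. Thus, when $i$ is quiet, both $\bar v_i^2$ and $\Var(v_i\mid\cG)-1$ are at most $\pi_i/(1-\pi_i)$. Given $\xi$, $\Theta$ and $(v_j)_{j\ne i}$, sensor $i$ is quiet with probability $1-\pi_i$. Summing over $i$ proves (\ref{bias}).

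By conditional independence,
$$\E\big(\E[S\mid\cG]\big)^2=M-\E\sum_i\Var(v_i\mid\cG)=\E\sum_i\bar v_i^2\le N+\E\sum_{i\text{ loud}}v_i^2.$$
Lemma~\ref{lem:wt} with the weights $\ind{i\text{ loud}}/N$ bounds the last expectation by $N(2\ell+\Delta)$.

\subsection{Proof of Lemma~\ref{lem:quiet}}
\emph{1) Smoothness of the channel.} For $\theta=(\zeta,d)\in\mathbb C\times\mathbb R=\mathbb R^3$ with $|\theta|\le1/4$, let $W_\theta$ be the density of
$$\mathcal{CN}\big(\zeta\mathbf 1/\sqrt{2L},\ (1+d/\sqrt L)\mathbf I_L\big),$$
and let $R_\theta=W_\theta/W_0$. The gradient of $R_\theta$ at $0$ is
$$\psi=\frac1{\sqrt L}\sum_{l=1}^L\big(\sqrt2\,\Re z_l,\ \sqrt2\,\Im z_l,\ |z_l|^2-1\big),$$
whose components are orthonormal in $L^2(W_0)$.

The second derivative of $R_\theta$ in a unit direction is $R_\theta(\Lambda''+\Lambda'^2)$, where $\Lambda=\ln W_\theta$. Under $W_\theta$, $\Lambda'$ is $L^{-1/2}$ times a sum of $L$ i.i.d.\ centred quadratic polynomials in standard Gaussians, and $\Lambda''$ is an average of $L$ quadratic polynomials. The coefficients are bounded, so every fixed moment of $\Lambda'$ and $\Lambda''$ is bounded uniformly in $L$ and $\theta$. With $s=d/\sqrt L$, a Gaussian integral gives
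$$\int R_\theta^2W_\theta=(1-3s^2-2s^3)^{-L}\exp\frac{3|\zeta|^2}{1-2s}\le C.$$
By Cauchy--Schwarz, the squared $L^2(W_0)$ norm of the second derivative, which equals $\int R_\theta(\Lambda''+\Lambda'^2)^2W_\theta$, is at most $C$. Mixed derivatives are bounded by polarization. Taylor's formula therefore gives, for $|\theta|,|\tilde\theta|\le2r$,
\begin{equation}\label{taylor}
\big\|R_\theta-R_{\tilde\theta}-\langle\theta-\tilde\theta,\psi\rangle\big\|_{L^2(W_0)}\le Cr|\theta-\tilde\theta|.
\end{equation}

\emph{2) Resampling.} For the rest of the proof we condition on $\cG$, and sums run over quiet sensors. Let $v_i'$ be an independent copy of $v_i$ under this conditional law, with corresponding $b_i'$, $u_i'$ and $g_i'$. Let $\E'$ average over the copies. Write $\mathbf v^{(i)}$ for the noise vector $\mathbf v$ with $v_i$ replaced by $v_i'$, and $W(\z\mid\mathbf v)$ for the density (\ref{chan}). Define
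$$\Phi=\sum_i\E'\left[b_i'\,\frac{W(\z\mid\mathbf v^{(i)})}{W(\z\mid\mathbf v)}\right].$$
Since $\mathbf v^{(i)}$ has the law of $\mathbf v$, we have $\E[\Phi f(\z)]=\E[Bf(\z)]$ for every bounded $f$. Hence $\E[B\mid\z]=\E[\Phi\mid\z]$, and it suffices to bound $\E\Phi^2$.

Fix $\mathbf v$, and standardize the output to $(\z-\sqrt KU\mathbf 1)/\sqrt V$, which has density $W_0$. Put
$$\theta_i=\big(\sqrt{2KL/V}\,u_i,\ \sqrt L\,g_i/V\big),\qquad \theta_i'=\big(\sqrt{2KL/V}\,u_i',\ \sqrt L\,g_i'/V\big).$$
Both have norm at most $r$, by Lemma~\ref{lem:loud}. The $i$th likelihood ratio in $\Phi$ is $R_{\theta_i'-\theta_i}$. Since $\E'b_i'=0$,
$$\Phi=\sum_i\E'\big[b_i'(R_{\theta_i'-\theta_i}-R_{-\theta_i})\big].$$
By (\ref{taylor}) and Minkowski's inequality,
\begin{align}
\E[\Phi^2\mid\mathbf v]^{1/2}&\le\Big|\sum_i\E'[b_i'\theta_i']\Big|+Cr\sum_i\E'\big[|b_i'||\theta_i'|\big]\notag\\
&\le(1+Cr)\Big(2KL\frac{\bar V}{V}X^2+L\frac{\bar V^2}{V^2}Y^2\Big)^{1/2}.\label{phi}
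\end{align}

\emph{3) Inverse moments.} The resampled variance $V^{(i)}=V-g_i+g_i'$ is at most $(1+1/N)V$. For $j=1,2$ it follows that
\begin{align*}
\bar V\,\E V^{-j}&=V_0\,\E V^{-j}+\sum_i\E[g_i'V^{-j}]\\
&\le(1+1/N)^j\Big(V_0\,\E V^{-j}+\sum_i\E\big[g_i'(V^{(i)})^{-j}\big]\Big)=(1+1/N)^j\,\E V^{1-j}.
\end{align*}
Thus $\E[\bar V/V]\le1+1/N$ and $\E[\bar V^2/V^2]\le(1+1/N)^3$. Square (\ref{phi}), then average over $\mathbf v$ and over $\cG$.

\subsection{Proof of Lemma~\ref{lem:exp}}
The first three steps apply to both energy maps and are used again for Lemma~\ref{lem:thr}. We drop the index $k$. With $v\sim N(0,1)$, put $m(x)=M\,\E g(x+v)$ and $F(x)=\ln(1+m(x))$, and write
$$\Xi=\ln\frac{|\z|^2}{L}-F(\xi)=\Xi_1+\Xi_2,\qquad \Xi_1=\ln\frac{|\z|^2}{LV},\qquad \Xi_2=\ln\frac{V}{1+m(\xi)}.$$

\emph{1) The fading term.} We claim that, for $KL\le1$,
\begin{equation}\label{xi1}
\|\Xi_1\|_2\le\frac1{\sqrt L}+\frac CL,\qquad\|\Xi_1\|_4\le\frac C{\sqrt L},\qquad\Prb(|\Xi_1|>s)\le3e^{-Ls/2}\quad(s\ge3).
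\end{equation}
Given the inputs, $G=|\z|^2/V$ has the law of $G_0+G_1$. Here $G_0$ is Gamma with shape $L$, and $G_1$ is an independent Gamma variable whose shape is Poisson with mean $\kappa=KL\,U^2/V$. Given the energies, $U/\sqrt V$ is a weighted sum of fair signs with variance at most one. Hence $\E e^{\kappa/4}\le\sqrt2$, and every fixed moment of $G_1$ is bounded.

We have $|\ln(G/L)|\le|\ln(G_0/L)|+G_1/L$. The variable $\ln(G_0/L)$ has mean $O(1/L)$, variance $1/L+O(1/L^2)$ and fourth cumulant $O(1/L^3)$. This proves the two moment bounds. For the tail, note that
$$\Prb(G<Le^{-s})\le\frac{(Le^{-s})^L}{L!}\le e^{-L(s-1)},\qquad \E e^{G/5}=(5/4)^L\,\E e^{\kappa/4}\le\sqrt2\,(5/4)^L.$$
By Markov's inequality, the second bound gives $\Prb(G>Le^s)\le\sqrt2e^{-Ls}$ for $s\ge3$.

\emph{2) The measurement term.} Given $\xi$, the variables $Z_i=Mg(\xi+v_i)/m(\xi)$ are i.i.d.\ with mean one. Their average $\bar Z$ satisfies $|\Xi_2|\le|\ln\bar Z|$. Use $|\ln\bar Z|\le2|\bar Z-1|$ when $\bar Z\ge1/2$. Otherwise use $(\ln\bar Z)^-\le M^{-1}\sum_i(\ln Z_i)^-$, followed by the Cauchy--Schwarz and Markov inequalities. Conditionally on $\xi$, for $p\ge2$, this gives
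\begin{equation}\label{xi2}
\|\Xi_2\|_p\le2\big(1+\|(\ln Z_1)^-\|_{2p}\big)\|\bar Z-1\|_{2p}.
\end{equation}
The last factor is controlled by Rosenthal's inequality \cite{Ros}: for $p\ge2$,
\begin{equation}\label{ros}
\E|\bar Z-1|^p\le C_p\big[(\E Z_1^2/M)^{p/2}+\E Z_1^p/M^{p-1}\big].
\end{equation}

\emph{3) From energy to state.} Suppose that $F'\ge\chi$, where $\chi$ is positive and nondecreasing. Let $\xi'$ be a conditionally independent copy of $\xi$ given $\z_0,\dots,\z_k$, and put $\Xi'=\ln(|\z|^2/L)-F(\xi')$. Then $(\xi',\Xi')$ has the law of $(\xi,\Xi)$. Moreover $D_k=\frac12\E(\xi-\xi')^2$ and $\frac12\E(\Xi-\Xi')^2\le\E\Xi^2$. Since $F(\xi)-F(\xi')=\Xi'-\Xi$,
\begin{equation}\label{pair}
|\xi-\xi'|\le\frac{|\Xi-\Xi'|}{\min\{\chi(\xi),\chi(\xi')\}}.
\end{equation}
H\"older's inequality gives $D_k\le C\|\Xi\|_4^2\,\|1/\chi(\xi)\|_8^2$. If in addition $F'\ge s>0$ on an interval $I$, we can treat separately the event that $\xi,\xi'\in I$, and obtain
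\begin{equation}\label{post}
D_k\le\frac{\|\Xi\|_2^2}{s^2}+C\|\Xi\|_4^2\,\|1/\chi(\xi)\|_8^2\ \Prb(\xi\notin I)^{1/4}.
\end{equation}

\emph{4) The exponential map.} Here $m(x)=e^{x-\sigma_x^2/2}$, so the sum power is $\E m(x_k)=1$. Since $Z_i=e^{v_i-1/2}$, (\ref{xi2}) and (\ref{ros}) give $\|\Xi_2\|_4\le C/\sqrt M$. The function $\chi=F'=m/(1+m)$ is increasing, and $\|1/\chi(\xi)\|_8\le C$. The lemma follows from (\ref{xi1}) and step 3.

\subsection{Proof of Lemma~\ref{lem:thr}}
In both cases $t\to\infty$ and $1\le\beta=o(t)$. The only property of the law of $\xi$ used in steps 1--3 is (\ref{subg}), so those steps hold uniformly in $k\ge0$. We have
$$m(x)=e^{\delta t^2+\beta x}\Big(1+\frac{Q(t-x-\beta)}\eta\Big),\qquad \ln\frac1\eta\le\Big(\frac12+3\delta+o(1)\Big)t^2.$$
Since $M/L\ge e^\ell-1$ and $\ell\ge(\frac12+5\delta)t^2$, it follows that $M\eta\ge Le^{(2\delta-o(1))t^2}$.

\emph{1) The measurement term is negligible.} For every value of $\xi$,
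$$\frac\eta2\,e^{\beta v_i-\beta^2/2}\le Z_i\le\frac2\eta\,e^{\beta v_i}.$$
Fix $p\ge2$ and condition on $\xi$. The lower bound gives $\|(\ln Z_1)^-\|_{2p}=O(t^2)$. Splitting at $v_1=4t$ and using $\E Z_1=1$,
$$\E Z_1^p\le\big(2e^{4\beta t}/\eta\big)^{p-1}+(2/\eta)^pe^{p^2\beta^2}Q(4t)^{1/2}\le\eta^{1-p}e^{o(t^2)},$$
because $Q(4t)^{1/2}\le Q(2t)\le\eta$ for large $t$. By (\ref{xi2}) and (\ref{ros}), for each fixed $p$ we eventually have
\begin{equation}\label{small}
\|\Xi_2\|_p\le e^{o(t^2)}(M\eta)^{-1/2}\le L^{-1/2}e^{-\delta t^2/2}.
\end{equation}

\emph{2) The slope.} With $s=t-x-\beta$,
$$F'(x)=\frac{m(x)}{1+m(x)}\Big(\beta+\frac{\varphi(s)}{\eta+Q(s)}\Big).$$
We may therefore take $\chi(x)=\frac\beta2\min\{1,e^{\delta t^2+\beta x}\}$. Uniformly on $I=[-\delta t,\delta t]$, we have $m(x)\to\infty$ and $\eta/Q(s)\le\eta/Q((1+\delta)t)\to0$. Since $\varphi(s)\ge sQ(s)$, we obtain $F'\ge(1-\delta-o(1))t$ on $I$.

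\emph{3) The error.} By (\ref{subg}), $\|1/\chi(\xi)\|_8\le e^{o(t^2)}$ and $\Prb(\xi\notin I)\le2e^{-\delta^2t^2/(8\sigma_x^2)}$. Together with (\ref{xi1}) and (\ref{small}), this shows that the second term of (\ref{post}) is $o(1/(Lt^2))$. The first term gives the stated bound on $D_k$.

\emph{4) The power.} Suppose that, uniformly for $0\le\lambda\le2t$ and $k\ge1$,
\begin{equation}\label{mgf}
\E e^{\lambda\xi_k}\le e^{\lambda^2\sigma^2/2+o(t^2)}.
\end{equation}
Let $y=\xi_k+v_{1,k}$ and $\lambda_0=t/(1+\sigma^2)$. Then $\E e^{\beta y}\le e^{o(t^2)}$, and
$$\E\big[e^{\beta y}\ind{y>t}\big]\le e^{-\lambda_0t}\,\E e^{(\beta+\lambda_0)y}\le e^{-(1-\rho)t^2/2+o(t^2)}.$$
The sum power is therefore at most $e^{(\rho/2+4\delta+o(1))t^2}$. Since $\rho\ell=(\rho/2+5\delta)t^2$, this is eventually below $e^{\rho\ell}-1\le\Gamma$.

\emph{5) Verification of (\ref{mgf}).} In case (i) it is immediate. In case (ii), $\xi_{k+1}=ae_k+w_k$, where the filtering error $e_k$ is independent of $w_k$. It suffices to show that $\E e^{\lambda e_k}\le e^{o(t^2)}$ for $|\lambda|\le2t$, uniformly in $k\ge0$.

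Fix $\varepsilon>0$. By Jensen's inequality, Cauchy--Schwarz and (\ref{subg}),
\begin{equation}\label{last}
\E e^{\lambda e_k}\le\E e^{\lambda(\xi-\xi')}\le e^{2\varepsilon t^2}+e^{Ct^2}\,\Prb(|\xi-\xi'|>\varepsilon t)^{1/2}.
\end{equation}
We have $\chi(x)=\beta/2$ for $x\ge-\delta t^2/\beta$. By (\ref{pair}), the probability in (\ref{last}) is at most
$$2\,\Prb(\xi<-\delta t^2/\beta)+2\,\Prb(|\Xi_1|>\varepsilon\beta t/8)+2\,\Prb(|\Xi_2|>\varepsilon\beta t/8).$$
Each of these three probabilities is eventually below $e^{-At^2}$, for every fixed $A$. For the first, use (\ref{subg}) and $\beta=o(t)$. The second is at most $3e^{-\varepsilon\sqrt Lt^2/16}$ by (\ref{xi1}), and $L\to\infty$. The third is eventually at most $e^{-p\delta t^2/2}$ for every fixed $p$, by (\ref{small}).

The last term of (\ref{last}) therefore tends to zero. Since $\varepsilon$ is arbitrary, (\ref{mgf}) follows.

\end{document}
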